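# Minimax Rates and the Oracle Threshold for Additive Regression with Sampled Densities as Responses

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study additive regression for the log-quantile density of a random density when each of $n$ densities is seen only through $m$ draws. The densities are bounded away from zero and infinity and are Hölder of order $\beta\le1$. The errors have conditional mean zero, and the components have smoothness $\alpha\ge2$ in the quantile level and two in the predictor. For known smoothness we determine the minimax rate at interior points for all $n$ and $m$, with no logarithmic gap. For rough densities it passes through several regimes, governed by near collisions of two, three or more draws. We also find a necessary and sufficient condition on $m$ for an estimator to be pointwise equivalent, uniformly over the model, to smooth backfitting with fully observed densities. For $\alpha=2$ and $\beta=1$, it replaces the requirement $m\gg n^{6/5}\log n$ in the limit theorem of Han, Müller, and Park by $m\gg n^{2/5}/\log n$.

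**KEYWORDS:** Additive models; Log spacings; Minimax rates; Random densities; Smooth backfitting.

## 1. Introduction

Suppose that each of $n$ subjects carries a predictor $\mathbf X_i\in[0,1]^d$ and a random density $f_i$ on $[0,1]$, of which we see at least $m$ draws. Han, Müller, and Park (2020), henceforth HMP, proposed an additive model for a transform of $f_i$. Their main choice is the log-quantile transformation of Petersen and Müller (2016),
$$\Psi(f)=\log (F^{-1})'=-\log f\circ F^{-1},\tag{1.1}$$
where $F$ is the distribution function of $f$. HMP insert kernel estimates of the $f_i$ into the smooth backfitting procedure of Mammen, Linton, and Nielsen (1999). They obtain a uniform expansion (their Theorem 2) and a normal limit at rate $n^{2/5}$ (their Theorem 3). Their bound on the effect of density estimation is at best of order $(\log m/m)^{1/3}$, so the limit theorem needs $m\gg n^{6/5}\log n$.

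Smooth backfitting has since been extended to Hilbertian responses (Jeon and Park 2020) and to metric spaces (Choi et al. 2026). Jeon and Van Bever (2022) cover sampled densities, through a bound on the largest individual reconstruction error. Zhou and Müller (2023) avoid density estimation in Wasserstein regression, and Maier et al. (2025) fit additive models for conditional densities by penalized likelihood. These last two papers have different targets from ours.

The closest minimax result is that of Bourarach, Heck, and Patilea (2026). For the mean of random quantile functions of smoothness $\gamma>1$, with densities bounded below and no predictors, they obtain the rate $n^{-1/2}+(m\log n)^{-\gamma/2}+m^{-\gamma}$. They invert the Bernstein–Durrmeyer operator for the upper bound and match moments for the lower bound; see also Lee and Kennedy (2026) on binomial mixtures. Both devices appear below, and the analogous terms in our rate have the same origin.

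Two features make the present problem different. The transform (1.1) is nonlinear in the quantile function, so linear combinations of order statistics do not estimate its projections. Also, the regression function may be much smoother than the individual responses. Fine oscillations of the $f_i$ then shift the mean of $\Psi(f_i)$, and they can be detected only when several draws from one density nearly coincide.

Let the densities be $\beta$-Hölder and bounded away from zero and infinity, and let the components have smoothness $\alpha\ge2$ in the quantile level and two in the predictor. Under the assumptions of Section 3 we find the pointwise minimax rate for all $n$ and $m$. When $m$ is a power of $n$, it is
$$n^{-2/5}+(m\log n)^{-\alpha/2}+\max_{2\le r\le\alpha/\beta}(nm^r)^{-1/\kappa_r},\qquad \kappa_r=\frac52+\frac1\alpha+\frac{r-1}{r\beta}.\tag{1.2}$$
The $r$th term comes from near collisions of $r$ draws. We also find the exact order of $m$ beyond which the sampling of the densities can be made asymptotically negligible. Restricting to a specific transformation is essential: under the Lipschitz assumption that HMP place on a general $\Psi$, their condition on $m$ cannot be weakened.

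Our estimator combines the log spacings of Vasicek (1976) with U-statistics for powers of a density, in the tradition of Bickel and Ritov (1988), Birgé and Massart (1995), Kerkyacharian and Picard (1996), and Tchetgen et al. (2008). The lower bound uses priors with matching moments, as in Lepski, Nemirovski, and Spokoiny (1999), on two scales at once.

Section 2 describes the model and estimator, Section 3 states the results, and Section 4 evaluates the rates in examples. All proofs are in the Supplementary Material that follows.

## 2. Model and Estimation

### 2.1. Additive Density Regression Model

The pairs $(\mathbf X_i,f_i)$ are iid and satisfy
$$\Psi(f_i)(u)=g_0(u)+\sum_{j=1}^d g_j(u,X_{i,j})+\varepsilon_i(u),\qquad E(\varepsilon_i\mid\mathbf X_i)=0,\quad Eg_j(u,X_{i,j})=0.\tag{2.1}$$
We observe $\mathbf X_i$ and draws $Y_{i,1},\dots,Y_{i,N_i}$ from $f_i$, where $N_i\ge m$. The targets are $g_1,\dots,g_d$. Throughout, $\alpha\ge2$ and $0<\beta\le1$ are fixed and known, and
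$$\ell=\lceil\alpha\rceil-1,\qquad R=\lfloor\alpha/\beta\rfloor\ge2,\qquad s=R+1,\qquad M=m-s.$$

### 2.2. Estimation

We replace $\Psi(f_i)(u)$ by a pseudo-response $Z_i(u)$ with small bias, and leave it to the regression step to average out its noise. The tuning parameter is an odd integer $k$, and $1/k$ is the resolution in $u$. Fix a subject, drop its index, and order its first $m$ draws.

*Blocks.* For $1\le b\le M$ let $S_b=Y_{(b+s)}-Y_{(b)}$ and $\tilde Y_{b,i}=(Y_{(b+i)}-Y_{(b)})/S_b$, $1\le i\le R$. The bias of $\log S_b$ involves the entropy of the density within the block, which we estimate as follows. Let $G_l(t,v)$, $l\ge0$, be the Haar kernel. It vanishes unless $t$ and $v$ lie in the same dyadic interval of length $2^{-l}$, and then equals $2^l$ or $-2^l$ according as they lie in the same half or not. With $|\mathbf l|=\sum_i l_i$, put
$$t_r=\log_2\frac{k^{\alpha/(r\beta)}}m,\qquad \mathcal I_r=\Big\{\mathbf l\in\{0,1,\dots\}^r:\ |\mathbf l|-\tfrac12\max_il_i\le(r-\tfrac12)t_r\Big\},$$
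$$\hat H_b=\frac1{R!}\sum_\pi\sum_{r=2}^R\frac{(-1)^r}{r(r-1)}\sum_{\mathbf l\in\mathcal I_r}\int_0^1\prod_{i=1}^rG_{l_i}(t,\tilde Y_{b,\pi(i)})\,dt,\tag{2.2}$$
where $\pi$ runs over the permutations of $\{1,\dots,R\}$.

*Weights.* Let $T_k$ be the Chebyshev polynomial of degree $k$. For independent $D\sim\mathrm{Beta}(s,M+1)$ and $U\sim\mathrm{Uniform}(0,1)$, set
$$\mathcal A\phi(v)=E\phi\{v+D(U-v)\},\qquad \Omega(t)=k\Big\{\frac{T_k(t)}{kt}\Big\}^{2\ell+4},\qquad \mathbf z_u(v)=\big(k^i(v-u)^i\big)_{0\le i\le\ell}.$$
With $\mathbf e_1=(1,0,\dots,0)^\top$, define
$$\Gamma_u=\int_0^1\Omega(v-u)\,\mathcal A\mathbf z_u(v)\,\mathbf z_u(v)^\top dv,\qquad W_u(v)=\Omega(v-u)\,\mathbf z_u(v)^\top\Gamma_u^{-1}\mathbf e_1 .$$
The function $W_u$ is a polynomial. Let $\omega_b(u)$ be its coefficients in the Bernstein basis $B_b(v)=\binom{M-1}{b-1}v^{b-1}(1-v)^{M-b}$. These are well defined when $k/m$ is small (Lemma 2). The pseudo-response is
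$$Z(u)=\frac1M\sum_{b=1}^M\omega_b(u)\Big\{\log S_b+\sum_{i=s}^m\frac1i-\hat H_b\Big\}.\tag{2.3}$$
For $\alpha=2$ and $\beta=1$ the set $\mathcal I_2$ is empty, and only log spacings are used.

*Backfitting.* For a kernel $K$ and bandwidth $h$, let $K_h(x,z)=K((x-z)/h)/\int_0^1K((t-z)/h)\,dt$. Write $\hat p_j(x)=n^{-1}\sum_iK_h(x,X_{i,j})$ and $\hat p_{jl}(x,z)=n^{-1}\sum_iK_h(x,X_{i,j})K_h(z,X_{i,l})$. The estimators $\hat g_j$ solve
$$\hat g_j(u,x)=\frac{\sum_iK_h(x,X_{i,j})Z_i(u)}{n\hat p_j(x)}-\frac1n\sum_iZ_i(u)-\sum_{l\ne j}\int_0^1\hat g_l(u,z)\frac{\hat p_{jl}(x,z)}{\hat p_j(x)}\,dz\tag{2.4}$$
subject to $\int\hat g_j(u,x)\hat p_j(x)\,dx=0$. The *oracle* $\hat g_j^{\rm or}$ is the solution with $\Psi(f_i)(u)$ in place of $Z_i(u)$.

## 3. Theoretical Results

Fix $L>1$. We use the following assumptions.

**(N)** Subjects are independent and $N_i\ge m$. Given $(\mathbf X_i,f_i,N_i)$, the $Y_{i,l}$ are iid with density $f_i$.

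**(T)** Almost surely, $1/L\le f_i\le L$ and $|f_i(y)-f_i(y')|\le L|y-y'|^\beta$.

**(K)** $K$ is a symmetric Lipschitz probability density supported on $[-1,1]$.

**(J)** The law of $\mathbf X$ is fixed. The densities $p_j$ of $X_j$ and $p_{jl}$ of $(X_j,X_l)$ are Lipschitz and bounded away from zero on $[0,1]$ and $[0,1]^2$. If $\sum_j\eta_j(X_j)=0$ almost surely for square integrable $\eta_j$, then each $\eta_j$ is constant almost everywhere.

**(C)** For $1\le j\le d$, the derivative $\partial_u^\ell g_j(u,x)$ is $(\alpha-\ell)$-Hölder in $u$ with constant $L$. The derivative $\partial_xg_j(u,x)$ is bounded by $L$ and is $L$-Lipschitz in $x$.

Let $\mathcal P$ be the set of laws of $(\mathbf X,f)$ with the given design that satisfy (2.1), (T) and (C). The smoothness assumed by HMP corresponds to $\alpha=2$, $\beta=1$. The last part of (J) makes the components identifiable. No additional smoothness is required of $g_0$. The $N_i$ need no upper bound and may depend on $(\mathbf X_i,f_i)$.

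The rate is determined by an increasing function $V_m$, which measures the noise in a pseudo-response of resolution $1/k$:
$$V_m(k)=e^{k^2/m}A_m(k),\qquad A_m(k)=\max_{1\le r\le R}\frac km\Big(\frac{k^{\alpha/(r\beta)}}m\Big)^{r-1}.\tag{3.1}$$
For $n\ge3$ define
$$k_*=\max\{k\in[1,m]:k^{5\alpha/2}V_m(k)\le n\},\qquad \rho_{n,m}=\max(n^{-2/5},k_*^{-\alpha}).\tag{3.2}$$

Our first result shows that $\rho_{n,m}$ is the minimax rate.

**Theorem 1.** *Assume (N), (K) and (J), and fix $j$ and $u,x\in(0,1)$.*

*(a) There is $c_*>0$ with the following property. If $m\to\infty$, $h\asymp\rho_{n,m}^{1/2}$, and $k$ is the largest odd integer not exceeding $c_*k_*$, then*
$$\hat g_j(u,x)-g_j(u,x)=O_p(\rho_{n,m})\quad\text{uniformly over }\mathcal P.$$

*(b) There is $c>0$ such that, for all $n\ge3$ and $m\ge1$, every estimator $\check g$ based on samples of size $N_i=m$ satisfies*
$$\sup_{P\in\mathcal P}P\{|\check g-g_j(u,x)|\ge c\rho_{n,m}\}\ge1/4 .$$

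For bounded $m$ we have $\rho_{n,m}\asymp1$, which the zero estimator attains. In two main cases the rate has a closed form.

**Corollary 1.** *(a) If $\alpha=2$ and $\beta=1$, then $\rho_{n,m}\asymp n^{-2/5}+(m\log n)^{-1}+m^{-2}$ for all $n\ge3$ and $m\ge1$.*

*(b) If $m\asymp n^a$ with $a>0$, then $\rho_{n,m}$ is of the order (1.2).*

Our second result concerns the limit theory. Call $\check g$ *oracle equivalent* at $(u,x)$ if $\check g-\hat g_j^{\rm or}(u,x)=o_p(n^{-2/5})$ uniformly over $\mathcal P$. Let
$$m_*=\begin{cases}n^{4/(5\alpha)}/\log n,&\alpha<6\beta,\\ n^{1/(5\alpha)+1/(10\beta)},&\alpha\ge6\beta.\end{cases}\tag{3.3}$$

**Theorem 2.** *Assume (N), (K) and (J), and let $h\asymp n^{-1/5}$.*

*(a) Suppose that $m/m_*\to\infty$ and that $k/n^{2/(5\alpha)}\to\infty$ sufficiently slowly. Then $\hat g_j(u,x)$ is oracle equivalent at every $(u,x)\in[0,1]^2$. If $\alpha<6\beta$, then moreover*
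$$\sup_{u,x\in[0,1]}|\hat g_j(u,x)-\hat g_j^{\rm or}(u,x)|=o_p(n^{-2/5})\quad\text{uniformly over }\mathcal P.$$

*(b) If $N_i=m$ and $\liminf m/m_*<\infty$, then no estimator is oracle equivalent at any $(u,x)\in(0,1)^2$.*

To state the normal limit, let $\mathcal B_j(u,x)=E\{\hat g_j^{\rm or}(u,x)\mid\mathbf X_1,\dots,\mathbf X_n\}-g_j(u,x)$. This is the bias of ordinary scalar smooth backfitting, expanded by Mammen, Linton, and Nielsen (1999). It does not involve $m$.

**Corollary 2.** *Under the conditions of Theorem 2(a), fix $P\in\mathcal P$ and $u,x_1,\dots,x_d\in(0,1)$. Suppose that $n^{1/5}h\to c_h$ and that $\sigma_j^2(\cdot)=E\{\varepsilon(u)^2\mid X_j=\cdot\}$ is continuous at $x_j$ for each $j$. Then $\mathcal B_j(u,x_j)=O_p(n^{-2/5})$ and*
$$n^{2/5}\{\hat g_j(u,x_j)-g_j(u,x_j)-\mathcal B_j(u,x_j)\}\xrightarrow{d}N\Big(0,\frac{\sigma_j^2(x_j)\int K^2}{c_h\,p_j(x_j)}\Big),$$
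*jointly in $j$ and with independent limits.*

HMP state their theorems for any one-to-one transformation that is Lipschitz in the supremum norm. In that generality their bound cannot be improved.

**Proposition 1.** *There is a one-to-one map $\Psi^*$ on positive continuous densities, Lipschitz in the supremum norm on each set $\{1/L\le f\le L\}$, with the following property. Replace $\Psi$ by $\Psi^*$ in (2.1), and let $\beta=1$ and $m\ge n^a$ for some $a>0$. Then, for large $n$, Theorem 1(b) holds with $(\log m/m)^{1/3}$ in place of $\rho_{n,m}$.*

Our lower bounds use errors whose law depends on $\mathbf X$, as the condition $E(\varepsilon\mid\mathbf X)=0$ permits. We do not claim optimality in the submodel where $\varepsilon$ is independent of $\mathbf X$, and we do not treat adaptation to $(\alpha,\beta)$.

## 4. Numerical Illustrations

Table 1 evaluates (1.2) and (3.3) for $\alpha=2$. As the densities become rougher, collisions of higher order determine the rate over part of the range. The linear piece with numerator proportional to $1+ra$ belongs to order $r$.

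**Table 1.** The exponent $e(a)$ in $\rho_{n,m}=n^{-e(a)+o(1)}$ for $m\asymp n^a$. Beyond the last breakpoint, $e(a)=2/5$.

| $\beta$ | Successive pieces of $e(a)$ | Breakpoints in $a$ | $m_*$ |
|---|---|---|---|
| $>1/3$ | $a$ | $\frac25$ | $n^{2/5}/\log n$ |
| $1/6$ | $a,\ \frac{1+2a}6$ | $\frac14,\ \frac7{10}$ | $n^{7/10}$ |
| $1/12$ | $a,\ \frac{1+3a}{11},\ \frac{1+2a}9$ | $\frac18,\ \frac25,\ \frac{13}{10}$ | $n^{13/10}$ |
| $1/24$ | $a,\ \frac{5(1+5a)}{111},\ \frac{1+4a}{21},\ \frac{1+3a}{19},\ \frac{1+2a}{15}$ | $\frac5{86},\ \frac2{27},\ \frac2{13},\ \frac47,\ \frac52$ | $n^{5/2}$ |

For Lipschitz densities and $m\asymp n^{2/5}$, the bound of HMP is of order $n^{-2/15}(\log n)^{1/3}$. At the same sample size, (2.4) is already oracle equivalent.

## Supplementary Material

Constants $c,C$, and those implicit in $\lesssim$, do not depend on $n,m,k$ or $P$. We write $k_0=n^{2/(5\alpha)}$. By (T), $\Psi(f)$ is bounded and $\beta$-Hölder with uniform constants.

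### S.1. Smooth backfitting

**Lemma 1.** *Let $h\to0$ and $h\gtrsim n^{-1/5}$. On a design event of probability tending to one, (2.4) has a unique solution $\hat g_j(u,x)=\sum_iw_{i,j}(x)Z_i(u)$. The weights depend only on the design, $\sum_iw_{i,j}=0$, and uniformly in $i$ and $x$,*
$$w_{i,j}(x)=\frac{K_h(x,X_{i,j})}{n\hat p_j(x)}+O(n^{-1}),\qquad\sum_i|w_{i,j}(x)|\lesssim1,\qquad\sum_iw_{i,j}(x)^2\lesssim\frac1{nh}.\tag{S.1}$$
*For fixed $x\in(0,1)$, uniformly over $\mathcal P$,*
$$\sum_iw_{i,j}(x)\sum_lg_l(u,X_{i,l})-g_j(u,x)=O_p(h^2).\tag{S.2}$$

*Proof.* Define
$$(\mathcal T\boldsymbol\eta)_j(x)=\sum_{l\ne j}\int\eta_l(z)\Big\{\frac{\hat p_{jl}(x,z)}{\hat p_j(x)}-\hat p_l(z)\Big\}dz.$$
Since $\int(\mathcal T\boldsymbol\eta)_j\hat p_j=0$, the constrained system (2.4) is equivalent to $(I+\mathcal T)\hat{\mathbf g}=\mathbf r$, where $r_j$ consists of the first two terms on its right side.

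Multiplying the $j$th coordinate by $\hat p_j^{1/2}$ turns $\mathcal T$ into a self-adjoint operator with kernels $\hat p_{jl}(\hat p_j\hat p_l)^{-1/2}-(\hat p_j\hat p_l)^{1/2}$. The estimates $\hat p_j,\hat p_{jl}$ are uniformly within $o_p(1)$ of their expectations. These expectations are bounded above and below and converge at interior points. The operator therefore converges in Hilbert–Schmidt norm, in probability, to its population version.

The identity plus that version has quadratic form $\operatorname{var}\{\sum_j\eta_j(X_j)\}+\sum_j\{E\eta_j(X_j)\}^2$. It is injective by (J), and hence bounded below by compactness. Thus, with probability tending to one, $(I+\mathcal T)^{-1}$ is bounded on $L_2$ and $\mathcal T$ is bounded from $L_1$ to $L_\infty$. The identity $(I+\mathcal T)^{-1}=I-\mathcal T+\mathcal T(I+\mathcal T)^{-1}\mathcal T$ gives
$$(I+\mathcal T)\boldsymbol\eta=\mathbf r\quad\Longrightarrow\quad\|\eta_j-r_j\|_\infty\lesssim\sum_l\|r_l\|_1.\tag{S.3}$$
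Constant responses give $\mathbf r=0$. The $i$th unit vector of responses gives $r_j=n^{-1}\{K_h(\cdot,X_{i,j})/\hat p_j-1\}$, with $\|r_j\|_1\lesssim1/n$. This proves (S.1).

For (S.2), suppress $u$ and put $q_l(z)=g_l(z)-\int K_h(x,z)g_l(x)\,dx$. This is $O(h^2)$ on $[h,1-h]$ and $O(h)$ elsewhere. Let $\boldsymbol\eta$ be the fit to the responses $\sum_lg_l(X_{i,l})$, minus the vector $(g_l-\int g_l\hat p_l)_l$. It solves $(I+\mathcal T)\boldsymbol\eta=\mathbf r$ with
$$r_j(x)=\frac1{n\hat p_j(x)}\sum_iK_h(x,X_{i,j})\Big\{g_j(X_{i,j})-g_j(x)+\sum_{l\ne j}q_l(X_{i,l})\Big\}-\frac1n\sum_{i,l}q_l(X_{i,l}).$$
The last term is $O_p(h^2)$. The kernel average in the first term has standard deviation $O((h/n)^{1/2})=O(h^2)$. By (J) and the symmetry of $K$, its mean is $O(h^2)$ on $[2h,1-2h]$ and $O(h)$ elsewhere. So $\|r_j\|_1$, and $r_j(x)$ at an interior point, are $O_p(h^2)$. Finally,
$$\int g_l\hat p_l=n^{-1}\sum_i(g_l-q_l)(X_{i,l})=O_p(n^{-1/2}+h^2).$$
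Now (S.3) yields (S.2). ∎

We work on the event of Lemma 1 from now on.

### S.2. The weights

Write $\Lambda_u\phi=\int_0^1W_u\,\mathcal A\phi$.

**Lemma 2.** *There are $c_1,C_1>0$ such that, for odd $k\le c_1m$ and $u\in[0,1]$, the weights are well defined and the following hold.*

*(a) $\|W_u\|_1\lesssim1$, and $\Lambda_u\phi=\phi(u)$ for polynomials of degree at most $\ell$. If $|\phi(v)|\le|v-u|^\gamma$ with $0\le\gamma\le\alpha$, then $|\Lambda_u\phi|\lesssim k^{-\gamma}$.*

*(b) $M^{-1}\sum_b|\omega_b(u)|\lesssim e^{C_1k^2/m}$ and $M^{-1}\sum_b\omega_b(u)^2\lesssim ke^{2C_1k^2/m}$. Also, $|\omega_b(u)|+|\omega_b'(u)|\lesssim k^Ce^{C_1k^2/m}$.*

*Proof.* For odd $k$ we have $|T_k(t)|=|\sin(k\arcsin t)|$. Hence $0\le\Omega(t)\lesssim k(1+k|t|)^{-2\ell-4}$ on $[-1,1]$, and $\Omega(t)\gtrsim k$ for $|t|\le1/k$. So $\int_0^1\Omega(v-u)\mathbf z_u\mathbf z_u^\top dv$ has eigenvalues bounded above and below.

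Since $ED^\gamma\lesssim m^{-\gamma}$, we have $|\mathcal A\mathbf z_u-\mathbf z_u|\lesssim(k/m)(1+k|v-u|)^\ell$. For small $c_1$, therefore, $\Gamma_u^{-1}$ is bounded and
$$|W_u(v)|\lesssim k(1+k|v-u|)^{-\ell-4}.\tag{S.4}$$
The degree of $W_u$ is at most $(2\ell+4)k\le M-1$. By construction $\Lambda_u\mathbf z_u=\mathbf e_1=\mathbf z_u(u)$. Part (a) follows from this, (S.4), and $|\mathcal A\phi(v)|\lesssim|v-u|^\gamma+m^{-\gamma}$.

For (b) we use two classical facts.

- The operator $\mathcal D\phi=M\sum_bB_b\int B_b\phi$ has the shifted Legendre polynomial of degree $i<M$ as an eigenfunction, with eigenvalue $\prod_{t=1}^i(M-t)/(M+t)$ (Derriennic 1981).
- For polynomials $\phi$ of degree at most $N$ and $1\le q\le\infty$, one has $\|\phi'\|_q+\|v(1-v)\phi''\|_q\lesssim N^2\|\phi\|_q$ (Hille, Szegő, and Tamarkin 1937; Ditzian and Totik 1987, chap. 8).

The operator $\mathcal L\phi=-\{v(1-v)\phi'\}'$ has the same eigenfunctions, with eigenvalues $i(i+1)$. Telescoping the eigenvalues gives the known representation (cf. Berens and Xu 1991)
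$$\mathcal D=\prod_{t\ge M}\Big\{I-\frac{\mathcal L}{t(t+1)}\Big\}$$
on polynomials of degree less than $M$. On those of degree at most $(2\ell+4)k$ we have $\|\mathcal L\|_{q\to q}\lesssim k^2$. For small $c_1$, Neumann series then give $\|\mathcal D^{-1}\|_{q\to q}\le e^{C_1k^2/m}$ for $q=1,2,\infty$.

Now $\omega_b=M\int B_b\,\mathcal D^{-1}W_u$. Each $MB_b$ is a density and $\sum_bB_b=1$, so Jensen's inequality gives $M^{-1}\sum_b|\omega_b|^q\le\|\mathcal D^{-1}W_u\|_q^q$. Apply (S.4) with $q=1,2$. The last claim follows from the case $q=\infty$, since $\|W_u\|_\infty+\|\partial_uW_u\|_\infty\lesssim k^C$. ∎

### S.3. The pseudo-responses

**Lemma 3.** *There is $C_2\ge1$ such that, for $f$ satisfying (T) and odd $k\le c_1m$,*
$$|E\{Z(u)\mid f\}-\Lambda_u\Psi(f)|\lesssim k^{-\alpha},\qquad\operatorname{var}\{Z(u)\mid f\}\lesssim\upsilon+\upsilon^\beta,$$
*where $\upsilon=k^{-1}+V_m(C_2k)$. Moreover, $|\hat H_b|\lesssim(m/k)A_m(k)$.*

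*Proof.* Fix $f$ and write $\psi=\Psi(f)$, $U_{(b)}=F(Y_{(b)})$ and $D_b=U_{(b+s)}-U_{(b)}$. Let $E_b$ denote expectation given the endpoints of block $b$. Under $E_b$, the $\tilde Y_{b,i}$ in random order are iid with density
$$\varrho_b(t)=S_bf(Y_{(b)}+tS_b)/D_b .$$
Put $H(\varrho)=\int\varrho\log\varrho$ and $\bar\psi_b=\int_0^1\psi(U_{(b)}+tD_b)\,dt$. A change of variables gives the exact identity
$$\log S_b=\log D_b+\bar\psi_b+H(\varrho_b).\tag{S.5}$$

*Step 1: one block.* By (T), $L^{-2}\le\varrho_b\le L^2$, and $\varrho_b$ has Hölder constant $O(D_b^\beta)$. Therefore
$$H(\varrho_b)=\sum_{r=2}^R\frac{(-1)^r}{r(r-1)}\int(\varrho_b-1)^r+O(D_b^{(R+1)\beta}).$$
Also $\varrho_b-1=\sum_ld_l$, where $d_l=\int G_l(\cdot,v)\varrho_b(v)\,dv$ satisfies $|d_l|\lesssim D_b^\beta2^{-l\beta}$. The term indexed by $\mathbf l$ in (2.2) is unbiased for $\int\prod_id_{l_i}$.

Parametrize $\mathbf l$ by $J=\max_il_i$ and $\mathbf e=(J-l_i)_i$. Then $|\mathbf l|=rJ-|\mathbf e|$, and $\mathbf l\in\mathcal I_r$ exactly when $J\le t_r+2|\mathbf e|/(2r-1)$. Summing first over $J$,
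$$\sum_{\mathbf l\notin\mathcal I_r}2^{-\beta|\mathbf l|}\lesssim2^{-r\beta t_r}\sum_{\mathbf e}2^{-\beta|\mathbf e|/(2r-1)}\lesssim m^{r\beta}k^{-\alpha},$$
$$\sum_{\mathbf l\in\mathcal I_r}2^{(|\mathbf l|-J)/2}\lesssim2^{(r-1)t_r/2}\sum_{\mathbf e}2^{-|\mathbf e|/(4r-2)}\lesssim\{(m/k)A_m(k)\}^{1/2}.\tag{S.6}$$
Since $R\beta\le\alpha<(R+1)\beta$ and $k\le m$, the first bound shows that $\Delta_b=H(\varrho_b)-E_b\hat H_b$ satisfies
$$|\Delta_b|\lesssim k^{-\alpha}\{1+(mD_b)^\alpha\}.\tag{S.7}$$

Suppose, by symmetry, that $l_1=J$. The kernel $\int\prod_iG_{l_i}(t,v_i)\,dt$ is bounded by $2^{|\mathbf l|-J}$. It vanishes unless each $v_i$ lies in the dyadic interval of length $2^{-l_i}$ containing $v_1$, an event of probability $O(2^{J-|\mathbf l|})$. Its second moment is thus $O(2^{|\mathbf l|-J})$. By (S.6), both $E_b\hat H_b^2$ and $|\hat H_b|$ are $O((m/k)A_m(k))$.

*Step 2: the mean.* The variable $D_b$ has the law of $D$, with $E\log D=-\sum_{i=s}^m1/i$. It is independent of $U_{(b)}/(1-D_b)$, which has density $MB_b$. Hence, for any integrable $\phi$,
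$$E\frac1M\sum_b\omega_b(u)\phi(U_{(b)},D_b)=\int_0^1W_u(v)\,E\phi\{(1-D)v,D\}\,dv.\tag{S.8}$$
By (S.5), the braces in (2.3) equal
$$(\log D_b-E\log D)-(\hat H_b-E_b\hat H_b)+\bar\psi_b+\Delta_b.\tag{S.9}$$
The first two terms have mean zero. By (S.8), the third contributes $\Lambda_u\psi$. The fourth is a function of $(U_{(b)},D_b)$ that does not otherwise depend on $b$. By (S.7), (S.8) and $\|W_u\|_1\lesssim1$, it contributes $O(k^{-\alpha})$. In particular, the exponential factor in Lemma 2(b) does not affect the bias.

*Step 3: the variance.* Split the indices $b$ into residue classes modulo $s$. Within a class, the blocks have disjoint interiors. The $D_b$ are then Dirichlet coordinates, so the $\log D_b$ have covariance matrix $\psi_1(s)I-\psi_1(m+1)\mathbf 1\mathbf 1^\top$, where $\psi_1$ is the trigamma function. Given all endpoints in the class, the $\hat H_b-E_b\hat H_b$ are independent and centered. The first two terms of (S.9) therefore contribute variance
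$$\lesssim M^{-2}\sum_b\omega_b^2\cdot(m/k)A_m(k)\lesssim e^{2C_1k^2/m}A_m(k).$$

Next, $\bar\psi_b-\psi(b/(m+1))$ has $L_2$ norm $O(m^{-\beta/2})$, and $\Delta_b$ has $L_2$ norm $O(k^{-\alpha})$. By Minkowski's inequality, the last two terms contribute variance $O(e^{2C_1k^2/m}k^{-\beta})$.

Take $C_2\ge1$ with $\beta C_2^2\ge2C_1$, and put $k'=C_2k$. The first contribution is $O(V_m(k'))$ and the second is $O((e^{k'^2/m}/k')^\beta)$. Finally, $e^{k'^2/m}/k'$ is at most $e/k'$ if $k'^2\le m$, and at most $V_m(k')$ otherwise. ∎

### S.4. Upper bounds

By Lemmas 2(a) and 3, and Taylor's formula under (C),
$$E\{Z_i(u)\mid\mathbf X_i\}=\Lambda_ug_0+\sum_lg_l(u,X_{i,l})+O(k^{-\alpha}).\tag{S.10}$$
Let $e_i(u)$ be $Z_i(u)-\Psi(f_i)(u)$ minus its conditional mean given $\mathbf X_i$. Since $|\Lambda_u\Psi(f_i)-\Psi(f_i)(u)|\lesssim k^{-\beta}$, Lemma 3 gives $E\{e_i(u)^2\mid\mathbf X_i\}\lesssim\upsilon+\upsilon^\beta$. The weights $w_{i,j}$ annihilate constants, so uniformly in $(u,x)$,
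$$\hat g_j(u,x)-\hat g_j^{\rm or}(u,x)=\sum_iw_{i,j}(x)e_i(u)+O(k^{-\alpha}).\tag{S.11}$$

*Proof of Theorem 1(a).* Write $\rho=\rho_{n,m}$ and take $c_*=\min(c_1,1/C_2)$. Since $m\to\infty$, we have $k\asymp k_*\to\infty$ and $h\to0$. Moreover,
$$V_m(C_2k)\le nk_*^{-5\alpha/2}\le n\rho^{5/2},\qquad 1\le n\rho^{5/2}.$$
By Lemma 1, (S.11) and the boundedness of $\varepsilon_i$, the error is
$$O_p\big(h^2+k^{-\alpha}+\{n\rho^{5/2}/(nh)\}^{1/2}\big)=O_p(\rho).\qquad∎$$

*Proof of Theorem 2(a).* Let $\varsigma=1/2+\alpha/(4\beta)$. Then $m_*=k_0^2/\log n$ if $\varsigma<2$, and $m_*=k_0^\varsigma$ otherwise. The $r$th term of $A_m(k)$ is at most $(k^\varsigma/m)^r$, because $1/r+\alpha(r-1)/(r^2\beta)$ is maximal at $r=2$. Choose $k$ with
$$k/k_0\to\infty,\qquad k\le k_0\log n,\qquad (k/k_0)^{\max(2,\varsigma)}m_*/m\to0.$$
If $\varsigma\ge2$, then $k^2/m\to0$ and $\upsilon\to0$. If $\varsigma<2$, then $k^2/m=o(\log n)$, $m\ge k^{2-o(1)}$ and $\upsilon\lesssim n^{-c}$. In both cases (S.1) and (S.11) give the pointwise claim.

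For uniformity let $\varsigma<2$, and put $\Xi_l(u,x)=n^{-1}\sum_iK_h(x,X_{i,l})e_i(u)$. By (S.3) and (S.11), it suffices to show that $\sup_{u,x}|\Xi_l|=o_p(n^{-2/5})$.

Since $\alpha<6\beta$ and $m\ge k^{2-o(1)}$, Lemma 3 gives $|\hat H_b|\lesssim k$. The variables $\log(mS_b)$ have bounded moments of every order. By Lemma 2(b), $E(|e_i(u)|^q\mid\mathbf X_i)\le C_qn^{q/4}$ for every $q\ge1$. For $q\ge16$, Rosenthal's inequality gives
$$(E|\Xi_l(u,x)|^q)^{1/q}\le C_q\{(nh)^{-1/2}n^{-c}+(nh)^{1/q-1}n^{1/4}\}\le C_qn^{-2/5-c'},$$
with $c'>0$ independent of $q$. By (K), (T) and the last part of Lemma 2(b), $\Xi_l$ is $\beta$-Hölder with a random constant of expectation $O(n^C)$. Markov's inequality with large $q$, on a sufficiently fine grid of polynomial size, completes the proof. ∎

*Proof of Corollary 2.* The bias bound is (S.2). By Theorem 2(a) and (S.1), the centered estimator equals
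$$\{n\hat p_j(x_j)\}^{-1}\sum_iK_h(x_j,X_{i,j})\varepsilon_i(u)+o_p(n^{-2/5}).$$
The errors are bounded, so the Lindeberg theorem applies. The normalized covariances for different $j$ are $O(h)$ by (J). ∎

### S.5. Lower bounds

Fix $u,x\in(0,1)$ and a smooth $\zeta$ with $0\le\zeta\le1$, equal to one on $[-\frac14,\frac14]$ and supported in $[-\frac12,\frac12]$.

*Reduction.* Let $\Pi_0,\Pi_1$ be laws of random densities satisfying (T). Let $Q_0,Q_1$ be the induced laws of $m$ draws, and put $\gamma=E_{\Pi_1}\Psi(f)-E_{\Pi_0}\Psi(f)$. Suppose that, for some $k\ge1$,
$$|\gamma(u)|\gtrsim k^{-\alpha},\qquad\|\gamma^{(i)}\|_\infty\lesssim k^{i-\alpha}\ \ (0\le i\le\ell+1),\qquad\chi^2(Q_1,Q_0)\lesssim k^{\alpha/2}/n.\tag{S.12}$$
Put $\varpi(z)=c_0\zeta((z-x)/h')$ with $h'=C'k^{-\alpha/2}$. Under $P_0$, let $f\sim\Pi_0$ independently of $\mathbf X$. Under $P_1$, let $f$ given $\mathbf X$ have law $\{1-\varpi(X_j)\}\Pi_0+\varpi(X_j)\Pi_1$.

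All components $g_1,\dots,g_d$ vanish under $P_0$. Under $P_1$ the only nonzero one is
$$g_j(v,z)=\gamma(v)\{\varpi(z)-E\varpi(X_j)\}.$$
For any fixed $C'$, (S.12) implies (C) when $c_0$ is small. The $\chi^2$ divergence for one subject is $E\varpi(X_j)^2\,\chi^2(Q_1,Q_0)\lesssim c_0^2C'/n$. So for small $c_0$, the laws of the full data are at total variation distance at most $1/2$.

If $C'\sup p_j\le1/2$, the two values of $g_j(u,x)$ differ by at least $ck^{-\alpha}$. Thus (S.12) implies the inequality of Theorem 1(b) with $k^{-\alpha}$ in place of $\rho_{n,m}$.

**Lemma 4.** *Fix $C_0\ge1$. For $n\ge3$, $m\ge1$ and real $k$ with $k_*\le k\le C_0k_0$, there are $\Pi_0,\Pi_1$ satisfying (T) and (S.12), under which $|\Psi(f)(u)|\lesssim k^{-\beta}$.*

*Proof. Step 1: construction.* Let $\eta=\min(u,1-u)/2$ and $I=[u-\eta,u+\eta]$. Take a smooth $\phi$ that vanishes on $I$ and has integrals $1$ and $-1$ to the left and right of $I$. Take a smooth $\varphi$, compactly supported in $(0,1)$, with $\|\varphi\|_\infty=1$, $\int\varphi=0$ and $\int\varphi^r\ne0$ for all $r\ge2$. Three disjoint translates of a bump, with heights $1,-\frac12,-\frac12$, will do.

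If the maximum in $A_m(k)$ is attained at some $r\ge2$, choose that $r$. Otherwise take $r=2$. Set
$$\lambda=\min\{m+1,\lceil5\alpha k^2/m\rceil\},\qquad\Theta=c_\Theta\lambda/k,\qquad\delta=c_\delta k^{-\alpha/(r\beta)},\qquad\tau=c_\tau\delta^\beta .$$
The constants $c_\Theta,c_\delta,c_\tau$ are chosen small, in that order. We have $\lambda/k\le5\alpha+1$ and $\delta\le c_\delta/k$, so we may assume $\delta\le\Theta\le\eta/2$ and $\tau\le1/2$. Note that $\tau^r\asymp k^{-\alpha}$ and $\tau\lesssim k^{-\beta}$.

Let $\nu$ be the arcsine law on $[-1,1]$, and $\nu_\Theta$ its rescaling to $[-\Theta,\Theta]$. Let $\pi$ be the equal mixture of $\nu_\Theta$ and the point mass at zero. Define
$$\mu(d\theta)=\tfrac12T_\lambda(\theta/\Theta)\,\nu_\Theta(d\theta),\qquad\Upsilon(y)=(T_\lambda\zeta)\Big(\frac{u-y}\Theta\Big).$$
Then $|\mu|\le\pi$, and $\mu$ annihilates polynomials of degree less than $\lambda$. Also $|\Upsilon|\le1$ and $\|\Upsilon^{(i)}\|_\infty\le C_i(k/c_\Theta)^i$.

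Draw $(\sigma,\theta)$, with $\sigma=\pm1$, from $\frac12\pi(d\theta)$ under $\Pi_0$ and from $\frac12(\pi+\sigma\mu)(d\theta)$ under $\Pi_1$. Independently draw $\vartheta$ uniformly on $[0,1]$, and put $y_l=\delta(l+\vartheta)$. The *cells* are the intervals $[y_l,y_l+\delta]$ contained in $I$. They include all such intervals with $\Upsilon(y_l)\ne0$. Given these variables, draw independent $\xi_l$ with density $1+\frac12\sigma\Upsilon(y_l)T_r(\xi)$ relative to $\nu$. Finally, set
$$f(y)=1+\theta\phi(y)+\tau\sum_{\text{cells}}\xi_l\,\varphi\Big(\frac{y-y_l}\delta\Big).$$
For small constants this density satisfies (T). Since $F^{-1}(u)\in I$, we have $|\Psi(f)(u)|\le2\tau$.

*Step 2: the mean difference.* Cell $l$ corresponds to the quantile levels $v=y_l+\theta+\delta t$, $0\le t\le1$. At these levels $\Psi(f)(v)=\Psi(1+\tau\xi_l\varphi)(t)$. At all other levels $\Psi(f)$ depends only on $(\theta,\vartheta)$. Averaging over $\xi_l$, $\sigma$ and $\vartheta$ gives
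$$\gamma(v)=\iint_0^1\Upsilon(v-\theta-\delta t)\Phi(t)\,dt\,\mu(d\theta),\qquad\Phi(t)=\frac12\int\Psi(1+\tau\xi\varphi)(t)\,T_r(\xi)\,\nu(d\xi).$$

The map $(z,t)\mapsto\Psi(1+z\varphi)(t)$ is smooth, and $T_r$ is orthogonal to polynomials of lower degree. So $\|\Phi\|_\infty\lesssim\tau^r$, which gives the derivative bounds in (S.12).

Next, $\int_0^1\Psi(1+z\varphi)=-H(1+z\varphi)$ has a nonzero $z^r$ coefficient, and $\int\xi^rT_r\,d\nu=2^{-r}$. Hence $|\int\Phi|\gtrsim\tau^r$ for small $c_\tau$. Also
$$\int\Upsilon(u-\theta)\,\mu(d\theta)=\frac12\int T_\lambda^2\zeta\,d\nu$$
is bounded below, since it is positive for each $\lambda$ and tends to $\frac14\int\zeta\,d\nu$. Removing $\delta t$ from the argument of $\Upsilon$ changes its value by $O(c_\delta/c_\Theta)$. Therefore $|\gamma(u)|\gtrsim k^{-\alpha}$.

*Step 3: factorization.* Reveal $\vartheta$, which can only increase the divergence. Condition on the allocation of the draws to the cells, the rest of $I$, and $I^c$. The masses of these sets do not depend on $(\sigma,\theta,\xi)$.

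Relative to uniform laws, let $q_\sigma=\prod_lq_{\sigma,l}$ be the conditional density of the draws in the cells. Let $p_\theta=\prod(1+\theta\phi(Y))$ be that of the draws in $I^c$. The conditional density under $Q_0$ is $\frac12(q_++q_-)\int p_\theta\,d\pi$. Under $Q_1$ it exceeds this by $\frac12(q_+-q_-)\int p_\theta\,d\mu$. Thus
$$\chi^2(Q_1,Q_0)\le E(\chi^2_{\rm in}\chi^2_{\rm out}),\qquad\chi^2_{\rm in}=\int\frac{(q_+-q_-)^2}{2(q_++q_-)},\qquad\chi^2_{\rm out}=\int\frac{(\int p_\theta\,d\mu)^2}{\int p_\theta\,d\pi}.$$
Both factors are at most one.

If $t\le m$ draws lie in $I^c$, then $\int p_\theta p_{\theta'}=(1+c_\phi\theta\theta')^t$, where $c_\phi$ is the mean of $\phi^2$ over $I^c$. Since $\int p_\theta\,d\pi\ge\frac12$,
$$\chi^2_{\rm out}\le2\sum_{i=\lambda}^m\binom mi(c_\phi\Theta^2)^i\le2\sum_{i=\lambda}^m\Big(\frac{e\,c_\phi c_\Theta^2\,m\lambda}{k^2}\Big)^i.$$
This is zero if $\lambda=m+1$. If $2\le\lambda\le m$, then $m\lambda/k^2\le10\alpha$. For small $c_\Theta$ it follows that $\chi^2_{\rm out}\le4e^{-\lambda}$, which also holds trivially for $\lambda=1$.

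By subadditivity of the squared Hellinger distance, $\chi^2_{\rm in}\le\sum_l\int(q_{+,l}^{1/2}-q_{-,l}^{1/2})^2$. If cell $l$ holds $t$ draws, then $q_{\pm,l}\ge2^{-t}$, and
$$\int(q_{+,l}-q_{-,l})^2=\Upsilon(y_l)^2\sum_{i=r}^t\binom ti\big(\tau^2\|\varphi\|_2^2\big)^i\Big(\int\xi^iT_r\,d\nu\Big)^2\le\Upsilon(y_l)^2\,2^t\tau^{2r}1\{t\ge r\}.$$
Here $t\sim\mathrm{Bin}(m,\delta)$, and $E(4^t1\{t\ge r\})\lesssim(m\delta)^r$ when $m\delta\le1$. At most $2\Theta/\delta$ cells have $\Upsilon(y_l)\ne0$. Consequently,
$$E\chi^2_{\rm in}\lesssim(\Theta/\delta)(m\delta)^r\tau^{2r}\qquad\text{if }m\delta\le1.\tag{S.13}$$

*Step 4: conclusion.* If $\lambda=m+1$, then $Q_0=Q_1$. Otherwise $k_*\le k<m$, so that $k^{5\alpha/2}V_m(k)\ge n$. Also $\lambda\ge5\alpha k^2/m$.

Suppose first that the chosen $r$ attains $A_m(k)$. Comparison with the first term in (3.1) gives $k^{\alpha/(r\beta)}\ge m$, so $m\delta\le1$. By (S.13),
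$$\chi^2(Q_1,Q_0)\lesssim\frac{\lambda e^{-\lambda}k^{-2\alpha}}{A_m(k)}\lesssim\frac{k^{-2\alpha}}{V_m(k)}\le\frac{k^{\alpha/2}}n .$$

In the remaining case $A_m(k)=k/m$. With $t=k^2/m$,
$$e^{2t}\ge te^t=kV_m(k)\ge nk^{1-5\alpha/2}\gtrsim k_0,$$
because $k\le C_0k_0$. Hence $\chi^2(Q_1,Q_0)\le4e^{-5\alpha t}\lesssim k_0^{-5\alpha/2}=1/n$. ∎

*Proof of Theorem 1(b).* If $k_*\le k_0$, apply the reduction and Lemma 4 with $k=k_*$.

Otherwise $\rho_{n,m}=k_0^{-\alpha}$. Fix a smooth density $f^1$ satisfying (T) with $\Psi(f^1)(u)\ne0$. Let $\Pi_0$ and $\Pi_1$ give $f^1$ probabilities $\frac12$ and $\frac12(1+k_0^{-\alpha})$, with the remaining mass on the uniform density. Then $\gamma=k_0^{-\alpha}\Psi(f^1)/2$ and $\chi^2(Q_1,Q_0)\le k_0^{-2\alpha}=k_0^{\alpha/2}/n$. So (S.12) holds with $k=k_0$. ∎

*Proof of Theorem 2(b).* Pass to a subsequence on which $m\le Cm_*$. Then $V_m(C_0k_0)>1$ for a large constant $C_0$ and large $n$. Indeed, it is at least $n^{C_0^2/C-1}$ if $\alpha<6\beta$, and at least $C_0^{2\varsigma}/C^2$ otherwise. By (3.2), $k_*\le C_0k_0$.

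Use Lemma 4 with $k=C_0k_0$, and choose $C'$ in the reduction so that $h'\ge4h$. Under both $P_0$ and $P_1$ we have $|\varepsilon_i(u)|\lesssim k^{-\beta}$, so $\sum_iw_{i,j}(x)\varepsilon_i(u)=o_p(n^{-2/5})$. Since $\varpi=c_0$ on $[x-h,x+h]$, (S.1) gives $\sum_iw_{i,j}(x)\varpi(X_{i,j})=c_0+o_p(1)$.

The oracle is therefore $o_p(n^{-2/5})$ under $P_0$, and $c_0\gamma(u)+o_p(n^{-2/5})$ under $P_1$, where $|\gamma(u)|\gtrsim n^{-2/5}$. An oracle equivalent estimator would give a consistent test of $P_0$ against $P_1$. This contradicts the total variation bound. ∎

### S.6. Remaining proofs

*Proof of Corollary 1.* With $t=k_*^2/m$, (3.2) gives $te^t\le n$. So always $k_*^2\le m\log n$.

For (a), $A_m(k)=k/m$ on $[1,m]$. The value $k=\min\{n^{1/5},m,\frac14(m\log n)^{1/2}\}$ satisfies $k^6e^{k^2/m}/m\le n$. Thus $k_*\ge k$, which together with $k_*\le\min\{m,(m\log n)^{1/2}\}$ proves the claim.

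For (b), the solution of $k^{5\alpha/2}A_m(k)=n$ is
$$k_1=\min_{1\le r\le R}(nm^r)^{1/(\alpha\kappa_r)}.$$
It has the order of a power of $n$, and $k_*\le k_1$. If $k_1\lesssim m^{1/2}$, then $k_*\asymp k_1$. Otherwise $k_1\gtrsim n^cm^{1/2}$, and a small multiple of $(m\log n)^{1/2}$ is admissible in (3.2). Hence $k_*\asymp\min\{k_1,(m\log n)^{1/2}\}$. The term $(nm)^{-1/\kappa_1}$ is a weighted geometric mean of $n^{-2/5}$ and $m^{-\alpha}$, so it may be dropped. ∎

*Proof of Proposition 1.* Take $\varphi$ as in Lemma 4 and a small fixed $\tau\in(0,1)$. For $J\in\{2,4,8,\dots\}$ and $\boldsymbol\sigma\in\{\pm1\}^J$, let
$$f_{\boldsymbol\sigma}(y)=1+\frac\tau J\sum_{l=1}^J\sigma_l\varphi(Jy-l+1).$$
Let $\mathcal S$ consist of all $f_{\boldsymbol\sigma}$, for all $J$, with $\prod_l\sigma_l=1$. Define
$$\Psi^*(f)=\log f+\inf_{f'\in\mathcal S}\|f-f'\|_\infty .$$
This map has the stated Lipschitz property, and exponentiating and normalizing recovers $f$. If $\prod_l\sigma_l=-1$, the distance from $f_{\boldsymbol\sigma}$ to $\mathcal S$ lies between $\tau/(2J)$ and $2\tau/J$.

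Let $\Pi_0$ be uniform on all sign vectors of length $J$, and $\Pi_1$ uniform on those with product $-1$. Single signs have the same law under both. So $\gamma$, computed with $\Psi^*$, is a constant of order $1/J$.

Condition on the allocation of the draws to the $J$ cells. Let $t_l$ be the number of draws in cell $l$, and $q_{\pm,l}$ their density when $\sigma_l=\pm1$. By the Cauchy–Schwarz inequality, the conditional divergence satisfies
$$\prod_l\int\frac{(q_{+,l}-q_{-,l})^2}{2(q_{+,l}+q_{-,l})}\le\prod_l\Big\{1-\Big(\int\sqrt{q_{+,l}q_{-,l}}\Big)^2\Big\}\le\prod_l\big(1-e^{-2t_l/J^2}\big).$$
At least $J/2$ cells have $t_l\le2m/J$. Choose $J$ with $24m/\log m\le J^3<192m/\log m$. Then, for large $n$,
$$\chi^2(Q_1,Q_0)\le\exp(-Jm^{-1/6}/2)\le1/n.$$
Thus (S.12) holds with $k^\alpha=J$, and the reduction applies. ∎

## References

Berens, H., and Xu, Y. (1991), "On Bernstein–Durrmeyer Polynomials With Jacobi Weights," in *Approximation Theory and Functional Analysis*, Boston: Academic Press, 25–46.

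Bickel, P. J., and Ritov, Y. (1988), "Estimating Integrated Squared Density Derivatives: Sharp Best Order of Convergence Estimates," *Sankhyā*, Series A, 50, 381–393.

Birgé, L., and Massart, P. (1995), "Estimation of Integral Functionals of a Density," *Annals of Statistics*, 23, 11–29.

Bourarach, N., Heck, G., and Patilea, V. (2026), "Minimax Rates for Wasserstein Barycenters and Quantile Covariance Kernels: Three Sampling Regimes," arXiv:2612.35086.

Choi, C., Song, W., Müller, H.-G., and Park, B. U. (2026), "Additive Fréchet Regression for Random Objects," arXiv:2611.26614.

Derriennic, M. M. (1981), "Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés," *Journal of Approximation Theory*, 31, 325–343.

Ditzian, Z., and Totik, V. (1987), *Moduli of Smoothness*, New York: Springer.

Han, K., Müller, H.-G., and Park, B. U. (2020), "Additive Functional Regression for Densities as Responses," *Journal of the American Statistical Association*, 115, 997–1010.

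Hille, E., Szegő, G., and Tamarkin, J. D. (1937), "On Some Generalizations of a Theorem of A. Markoff," *Duke Mathematical Journal*, 3, 729–739.

Jeon, J. M., and Park, B. U. (2020), "Additive Regression With Hilbertian Responses," *Annals of Statistics*, 48, 2671–2697.

Jeon, J. M., and Van Bever, G. (2022), "Additive Regression With General Imperfect Variables," arXiv:2212.05745.

Kerkyacharian, G., and Picard, D. (1996), "Estimating Nonquadratic Functionals of a Density Using Haar Wavelets," *Annals of Statistics*, 24, 485–507.

Lee, J., and Kennedy, E. H. (2026), "Minimax Rates for Learning Smooth Populations of Parameters," arXiv:2610.04135.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999), "On Estimation of the $L_r$ Norm of a Regression Function," *Probability Theory and Related Fields*, 113, 221–253.

Maier, E.-M., Fottner, A., Greven, S., and Stöcker, A. (2025), "Additive Density Regression," arXiv:2510.14502.

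Mammen, E., Linton, O., and Nielsen, J. (1999), "The Existence and Asymptotic Properties of a Backfitting Projection Algorithm Under Weak Conditions," *Annals of Statistics*, 27, 1443–1490.

Petersen, A., and Müller, H.-G. (2016), "Functional Data Analysis for Density Functions by Transformation to a Hilbert Space," *Annals of Statistics*, 44, 183–218.

Tchetgen, E., Li, L., Robins, J., and van der Vaart, A. (2008), "Minimax Estimation of the Integral of a Power of a Density," *Statistics & Probability Letters*, 78, 3307–3311.

Vasicek, O. (1976), "A Test for Normality Based on Sample Entropy," *Journal of the Royal Statistical Society*, Series B, 38, 54–59.

Zhou, Y., and Müller, H.-G. (2023), "Wasserstein Regression With Empirical Measures and Density Estimation for Sparse Data," arXiv:2308.12540.
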